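# Complexity of Self-Preserving Competition with Deterministic Policies in Perfect-Information Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The self-preserving question for a two-team partially observable stochastic game asks whether the first team can expect positive reward against every response that gives the second team positive reward. Earlier hardness arguments rely on hidden information. We show that none is needed. For deterministic history-dependent policies, teams of any sizes, and a second team that shares its observations, the question is NEXP-complete for unary horizons and 2NEXP-complete for binary horizons. For discounted infinite horizons it is $\Sigma^1_1$-complete, with or without sharing. For each rational discount factor in $(0,1)$, all three lower bounds hold for one fixed two-agent game of perfect information, in which only the first reward and the horizon vary.

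## Introduction

In sequential decision making, complexity usually rises as information is withheld. Short-horizon Markov decision processes are P-complete, and hiding the state makes them PSPACE-complete (Papadimitriou and Tsitsiklis 1987). Giving cooperating agents different observations makes planning NEXP-complete (Bernstein et al. 2002). When two such teams compete in a partially observable stochastic game (POSG), guaranteeing positive reward against every response is NEXP$^{\rm NP}$-complete (Goldsmith and Mundhenk 2008).

Allen (2015) called this *all-out* competition, and introduced a *self-preserving* alternative in which the first team may disregard responses that leave some opponent without positive reward. His main theorem states that the new question is NEXP$^{\rm NP}$-complete for all team sizes. Like the earlier reductions, his sends private queries to the agents.

We show that self-preservation is a source of hardness by itself. Consider two agents who take turns, see everything, and use deterministic policies. For unary horizons the all-out question is then in P. We prove that the self-preserving question is NEXP-complete, so the two questions are unconditionally separated. With binary horizons it is 2NEXP-complete. With a discounted infinite horizon it is $\Sigma^1_1$-complete, and thus outside the arithmetical hierarchy, although discounted rewards can be approximated to any precision. One fixed game suffices for all three lower bounds.

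The finite-horizon upper bounds hold whenever the second team shares its observations. A lone opponent does so trivially. Allen's theorem therefore needs a correction: its lower bound cannot hold against a single opponent unless NEXP = NEXP$^{\rm NP}$.

## Basic Definitions

### Partially Observable Stochastic Games

**Definition 1.** A *POSG* $\mathcal G$ has agents $1,\dots,n$, a finite state set with start state $s_0$, and finite sets $A_i$ of actions and $\Omega_i$ of observations for each agent. Explicit tables of rationals give the transition probabilities $P(s'\mid s,a)$, the joint observation probabilities $O(o\mid s,a,s')$, and the rewards $R_i(s,a,s')$, where $a$ is a joint action.

As in (Allen 2015), a *policy* is a deterministic map $\Omega_i^*\to A_i$. Given a rational discount factor $\gamma\in(0,1]$ and a horizon $T$, a joint policy gives agent $i$ the expected value
$$EV_i=\mathbb E\Big[\sum_{0\le t<T}\gamma^tR_i(s_t,a_t,s_{t+1})\Big].$$
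We allow $T=\infty$ when $\gamma<1$. Allen's setting is $\gamma=1$ and $T=|\mathcal G|$.

Team one consists of agents $1,\dots,k$, and team two of the other $m=n-k$ agents. For policy tuples $\sigma$ and $\tau$ of the two teams, put
$$u(\sigma,\tau)=\min_{i\le k}EV_i,\qquad v(\sigma,\tau)=\min_{j>k}EV_j .$$

**Definition 2.** A tuple $\sigma$ is *self-preserving* if
$$\big[\exists\tau:\ u(\sigma,\tau)>0\big]\ \wedge\ \big[\forall\tau:\ v(\sigma,\tau)>0\rightarrow u(\sigma,\tau)>0\big].\tag{1}$$
The *self-preserving question* asks whether such a $\sigma$ exists. The *all-out question* asks whether some $\sigma$ has $u(\sigma,\tau)>0$ for every $\tau$.

Team two *shares its observations* if its members always receive the same observation. A game is *fully observable* if every agent observes each new state. It has *perfect information* if, in addition, at most one agent's action matters in each state, and the next state records that action.

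The class 2NEXP is nondeterministic time $2^{2^{\mathrm{poly}}}$. A set is $\Sigma^1_1$ if it is defined by an existential quantifier over functions $\mathbb N\to\mathbb N$ followed by an arithmetical condition. Reductions are many-one. They run in polynomial time for finite horizons and are computable for infinite ones.

### Tiling Problems

**Definition 3.** A *tile system* is a finite set $L$ with relations $H,V\subseteq L^2$ and subsets $L_0,L_1,L_2,L_*$. A *tiling* of $D\subseteq\mathbb N^2$ is a map $f:D\to L$ such that
$$(f(i,j),f(i+1,j))\in H,\qquad (f(i,j),f(i,j+1))\in V$$
whenever the cells involved lie in $D$.

The tiling is *$z$-seeded* if $f(i,0)$ lies in $L_0$ for $i=0$, in $L_1$ for $1\le i\le z$, and in $L_2$ for $i>z$. It is *recurrent* if $f(0,j)\in L_*$ for infinitely many $j$.

## Known Results and Proof Techniques

### Cooperative and Competitive POSGs

The reduction of (Bernstein et al. 2002) asks two agents for the tiles at two random cells. Neither agent learns the other's cell, and this prevents cheating. Goldsmith and Mundhenk (2008) use two such pairs. Their all-out lower bound carries over to the self-preserving question when each team has at least two privately informed members: give team two a constant positive reward. Li, Zanuttini, and Ventos (2025) classify the related pure maxmin problem for extensive-form games by the information available to each side.

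In a fully observable game with $k=1$, the all-out value is found by backward induction. At each state one maximizes over the first agent's action and minimizes over the opponents' joint action. For unary horizons this takes polynomial time. For discounted infinite horizons, two-agent perfect-information games have optimal positional policies (Shapley 1953), so their all-out question is decidable.

Allen (2015) conjectured that one-versus-one and one-versus-many all-out competition are NEXP-complete under common observations, whether full or partial. Backward induction rules this out in the fully observable case. Theorem 1 below shows that the corresponding statement is true for self-preserving competition, including many versus many.

### Games with Several Objectives

For two agents, the second conjunct of (1) is a disjunction of two objectives, $EV_1>0$ or $EV_2\le0$. Chen et al. (2013) show that disjunctions of expected-reward objectives are NP-complete when randomization is allowed, and that multi-objective games are undecidable for deterministic policies. Winkler and Weininger (2021) transfer the undecidability to disjunctions. These undecidability proofs use many objectives. Graf, Lin, and Majumdar (2026) prove NEXP-hardness for Boolean combinations of unboundedly many qualitative objectives. Brázdil et al. (2006) prove high undecidability for objectives written in the logic PCTL. Our lower bounds use just two expected values.

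We borrow three ideas.

**Chance branches as separate provers.** A policy must specify its behavior on every outcome of a chance move, and its behavior on one outcome cannot react to moves made on another. Graf, Lin, and Majumdar use an initial random branch in this way to simulate Henkin quantifiers.

**Rewards as digits.** A discounted sum is a numeral, and two opposite inequalities can force it to hit a target. See (Boker, Henzinger, and Otop 2015) and Lemma 8 of (Winkler and Weininger 2021).

**Fixed tiles.** Hardness for one tile set with a single number as input appears in (Gottesman and Irani 2009). Recurrent tilings are due to Harel (1985).

Our construction combines these so that the opponent can harm the first agent, while preserving itself, only by quoting two of her answers exactly and showing that they conflict.

## New Results

**Theorem 1.** *Fix a rational $\gamma\in(0,1]$ and team sizes $k,m\ge1$. For POSGs in which team two shares its observations, the self-preserving question is*

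- *(a) NEXP-complete when $T$ is given in unary;*
- *(b) 2NEXP-complete when $T$ is given in binary;*
- *(c) $\Sigma^1_1$-complete when $T=\infty$ and $\gamma<1$.*

*The upper bound in (c) holds for all POSGs. All the lower bounds hold for one perfect-information game, depending only on $\gamma$, $k$ and $m$, in which the input sets only the horizon and a reward paid to every agent at the first step. If $\gamma<1$, the only random event in this game is an initial uniform choice among three branches.*

Part (a) also holds under Allen's convention $\gamma=1$, $T=|\mathcal G|$, although the game must then grow with the input.

### Upper Bounds

Throughout this subsection, $R$ bounds the absolute values of all rewards. The first proof is a pseudo-polynomial dynamic program of the knapsack kind.

**Lemma 1.** *If $T$ is finite and team two shares its observations, the self-preserving question is decidable in nondeterministic time $2^{\mathrm{poly}(|\mathcal G|,T)}$.*

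*Proof.* Guess $\sigma$ on all histories of length less than $T$. We compute every value vector that team two can achieve against it. Because of sharing, the tuples $\tau$ are exactly the maps from shared histories to joint actions of team two.

Let $\eta$ be a shared history of length $t<T$, and let $\alpha$ be a sequence of $t+1$ joint actions of team two. Define $\Delta(\eta,\alpha)\in\mathbb Q^n$ by
$$\Delta(\eta,\alpha)_i=\mathbb E\big[\gamma^tR_i(s_t,a_t,s_{t+1})\cdot\mathbf 1\{\text{team two's first $t$ observations are }\eta\}\big],$$
where team one follows $\sigma$ and team two plays $\alpha$. This vector can be computed by listing trajectories. It is the contribution of $\eta$ to the value of every $\tau$ that plays $\alpha$ along the prefixes of $\eta$.

For $|\eta|=|\alpha|=T$, put $X(\eta,\alpha)=\{0\}$. For $|\eta|=|\alpha|<T$, put
$$X(\eta,\alpha)=\bigcup_b\Big(\Delta(\eta,\alpha b)+\sum_oX(\eta o,\alpha b)\Big).$$
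Here $b$ ranges over team two's joint actions, $o$ ranges over shared observations, and sets are added elementwise.

Choices made after different observations are independent. By backward induction, $X(\eta,\alpha)$ is therefore the set of total contributions of $\eta$ and its extensions, over policies that play $\alpha$ along the proper prefixes of $\eta$. At the empty history it is the set of all achievable value vectors. Both conjuncts of (1) can be read from this set.

To bound the time, let $Q$ be a common denominator of $\gamma$ and all table entries. It has polynomially many bits. Each partial sum in the recursion is the contribution of some set of histories under one policy. Its coordinates are thus multiples of $Q^{-3T}$ in $[-RT,RT]$. There are at most $(2RTQ^{3T}+1)^n=2^{\mathrm{poly}(|\mathcal G|,T)}$ such vectors. Add the sets one at a time, discarding duplicates. Since there are $2^{\mathrm{poly}(|\mathcal G|,T)}$ pairs $(\eta,\alpha)$, the bound follows. □

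This gives the upper bounds in (a) and (b).

**Lemma 2.** *For arbitrary POSGs with $T=\infty$ and $\gamma<1$, being self-preserving is an arithmetical property of $\sigma$. Hence the self-preserving question is in $\Sigma^1_1$.*

*Proof.* Let $u_t,v_t$ be the values of $u,v$ for horizon $t$, and put $\varepsilon_t=R\gamma^t/(1-\gamma)$. Then
$$|u-u_t|\le\varepsilon_t,\qquad |u_{t+1}-u_t|\le\varepsilon_t-\varepsilon_{t+1},$$
and likewise for $v$. Both $u_t$ and $v_t$ are computable from finitely many entries of $\sigma$ and $\tau$.

The first conjunct of (1) holds exactly when $u_t>\varepsilon_t$ for some $t$ and $\tau$. This is an arithmetical condition on $\sigma$.

For the second conjunct, fix $\sigma$ and define, for integers $q\ge1$,
$$K_{q,t}=\{\tau:\ v_t\ge 1/q-\varepsilon_t\ \text{ and }\ u_t\le\varepsilon_t\}.$$
These are closed subsets of the compact space of policy tuples. They decrease with $t$, and their intersection over $t$ is $\{\tau:v\ge1/q,\ u\le0\}$. By compactness, the second conjunct holds exactly when for every $q$ there is a $t$ with $K_{q,t}=\emptyset$. Emptiness of $K_{q,t}$ is decidable from finitely many entries of $\sigma$. □

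### Lower Bounds and Completeness

We first fix the tiles, using the standard encoding of computations (Savelsbergh and van Emde Boas 1984; Harel 1985).

**Claim 1.** *There is one tile system with the following properties.*

1. *For each language $K$ in NEXP (respectively 2NEXP), a polynomial-time map sends a word $w$ to an even $z$ in binary and an $h\ge1$ in unary (respectively binary), with $z<2^h$, such that $w\in K$ exactly when $[0,2^h)^2$ has a $z$-seeded tiling.*
2. *The set of odd $z$ for which $\mathbb N^2$ has a recurrent $z$-seeded tiling is $\Sigma^1_1$-hard.*
3. *The set of even $z$ for which $\mathbb N^2$ has a $z$-seeded tiling is $\Pi^0_1$-hard.*

*Proof.* Let $U$ be the following nondeterministic machine. Its single tape has a permanent left end marker $\triangleright$, and its head moves at every step. On input $1^z$, it reads $\lfloor z/2\rfloor$ as the binary code of a nondeterministic machine $M$ and a word $w$. It then simulates $M$ on $w$ with polynomial overhead.

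- For even $z$, it loops forever if the simulated run accepts, and halts if that run rejects.
- For odd $z$, it halts if the simulated run halts. Whenever $M$ enters its start state, $U$ visits $\triangleright$ in a state $q_*$ used for no other purpose.

Tiles have four labelled edges, and $H,V$ require touching edges to agree. Side edges not mentioned below are empty. There are three kinds of tile.

- A *copy* tile has the same tape symbol on its bottom and top.
- A *transition* tile, for a move $(q,a)\to(q',a',\delta)$, has $(q,a)$ on the bottom, $a'$ on top, and the signal $(q',\delta)$ on side $\delta$.
- A *receiving* tile has a symbol $a$ on the bottom, $(q',a)$ on top, and $(q',\delta)$ on the side opposite to $\delta$. No tile with bottom $\triangleright$ receives from the left.

Let $L_0,L_1,L_2,L_*$ consist of the tiles whose bottoms are, respectively, $(q_0,\triangleright)$, $1$, the blank symbol, and $(q_*,\triangleright)$. Here $q_0$ is the start state of $U$.

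The $z$-seeded tilings of $\mathbb N^2$ are then the infinite runs of $U$ on $1^z$, with configuration $j$ along the bottom of row $j$. In a square of side $2^h$, induction on $j<2^{h-1}$ shows that the first $2^h-j$ bottom edges of row $j$ agree with configuration $j$ of a run. The head lies within this portion, so the run has at least $2^{h-1}$ steps.

For property 1, take an $M$ deciding $K$ whose runs all halt within the appropriate bound $t(|w|)$. Let the even number $z=2^{O(|w|)}$ code $(M,w)$. If $w\in K$, then $U$ has an infinite run, and every square can be tiled. Otherwise all its runs halt within $\mathrm{poly}(z,t(|w|))$ steps. Choose $h$ so that $2^{h-1}$ exceeds both this bound and $z$. Then $h$ is polynomial in $|w|$ for NEXP and exponential for 2NEXP.

Property 2 follows from a result in (Harel 1985): it is $\Sigma^1_1$-complete to decide whether a nondeterministic machine has a run on blank input that enters its start state infinitely often. Property 3 follows because it is $\Pi^0_1$-hard to decide whether a deterministic machine never rejects its input. □

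**Names and faults.** For a cell $p=(i,j)$, let $\ell\ge1$ be least with $i,j<2^\ell$. The *name* $\langle p\rangle$ is a word of $\ell$ letters. Each letter gives one bit of $i$ and one bit of $j$, least significant first, together with a flag that is raised only in the last letter.

Let $\Gamma$ consist of the eight name letters, the tiles, and a blank. Identify $\Gamma$ with $\{0,\dots,g-1\}$, with the blank as $0$.

A *fault* is a finite word over $\Gamma^3$ whose three tracks have the forms
$$x\in\langle p\rangle(0^+\cup0^*L0^*),\qquad y\in\langle p'\rangle(0^+\cup0^*L0^*),\qquad \zeta\in\langle(z,0)\rangle0^*$$
for some $p,p',z$, and which meets at least one of these conditions:

- **F1.** Track $x$ or track $y$ contains no tile.
- **F2.** $p=p'$ and $x\ne y$.
- **F3.** $p'$ is the right neighbor of $p$ and their tiles violate $H$, or $p'$ is the upper neighbor of $p$ and their tiles violate $V$.
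- **F4.** $p$ is in row $0$ and its tile violates the $z$-seeding condition.
- **F5.** $z$ is odd, $p=(0,j)$, $p'=(0,j+1)$, the tile in $x$ is not in $L_*$, and its position is no later than that of the tile in $y$.

A finite automaton can test equality, order and successor on binary numbers read in parallel. It can also remember two tiles and their order of arrival. Hence one fixed deterministic automaton recognizes the faults.

**The game $\mathcal G_z$.** Assume for now that $\gamma<1$ and $k=m=1$. Put $B=g^3$, and fix $r\ge1$ with $\beta=\gamma^r\le1/(2B)$. *Round* $t\ge1$ takes place at step $rt$. All other steps after step $0$ are idle and pay nothing. Let $\zeta$ now denote $\langle(z,0)\rangle$ followed by infinitely many blanks. Play has these stages.

*Start.* At step $0$, both agents receive
$$\theta_z=g^2\sum_{t\ge1}\beta^t\zeta_t,$$
a rational with $O(\log(z+2))$ bits. Play moves to branch 1, 2 or 3, each with probability $1/3$.

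*Query (branches 1 and 2).* Agent 2 writes one name letter per round, until he writes a flagged letter.

*Answer (branches 1 and 2).* From the next round on, agent 1 writes either a blank or a tile. A tile ends the play. In both Query and Answer, writing the letter $\lambda$ pays both agents $3\lambda$ in branch 1 and $3g\lambda$ in branch 2.

*Accusation (branch 3).* In each round agent 2 writes a triple $(\lambda_1,\lambda_2,\lambda_3)\in\Gamma^3$. Both agents receive $-3(\lambda_1+g\lambda_2+g^2\lambda_3)$. If the triples written so far, including the current one, form a fault, he may *close* as part of the same action. Closing ends the play and pays an extra $3/2$ to agent 2 alone.

Ended plays are absorbing and pay nothing. Illegal actions are treated as a fixed legal action. The state stores the branch, the stage, the step number modulo $r$, the automaton state, and the last action, and both agents observe it. The game thus has perfect information, and only $\theta_z$ depends on $z$.

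Let $N$ be the number of rounds, so that $T=rN+1$ or $T=N=\infty$. Fix $\sigma$ and $\tau$. Each branch then has a single play. Let $x$ and $y$ be the words written in branches 1 and 2, padded with blanks after the play or the horizon ends. Put
$$e_t=x_t+gy_t+g^2\zeta_t.$$
Let $c_t=\lambda_1+g\lambda_2+g^2\lambda_3$ encode the triple written in round $t$ of branch 3, with $c_t=0$ if none is written. Both $e_t$ and $c_t$ lie in $\{0,\dots,B-1\}$. With $W=\sum_{t\ge1}\beta^t(e_t-c_t)$, we have
$$EV_1=W,\qquad EV_2=\begin{cases}W+\beta^\ell/2&\text{if agent 2 closes in round }\ell,\\ W&\text{if he never closes.}\end{cases}\tag{2}$$

**Claim 2.** *We have $EV_2>0\ge EV_1$ exactly when agent 2 closes and $c_t=e_t$ for all $t$.*

*Proof.* If he closes and the sequences agree, then $W=0$ and (2) gives the inequalities. If he never closes, the two values are equal and the inequalities cannot both hold.

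Suppose he closes in round $\ell$ and the sequences first differ at $t$. If $t>\ell$, then $c$ vanishes from $t$ on. Since $e$ is nonnegative and $e_t>0$, we get $EV_1>0$.

If $t\le\ell$, use the tail bound
$$\sum_{s>t}(B-1)\beta^s=\beta^t\,\frac{(B-1)\beta}{1-\beta}\le\beta^t\,\frac{B-1}{2B-1}<\frac{\beta^t}2.\tag{3}$$
It gives $|W|>\beta^t/2\ge\beta^\ell/2$. So either $EV_1>0$ or $EV_2<0$. □

**Claim 3.** *Suppose either that $N=h+1$, $D=[0,2^h)^2$ and $z<2^h$ is even, or that $N=\infty$ and $D=\mathbb N^2$. Then $\mathcal G_z$ has a self-preserving policy exactly when $D$ has a $z$-seeded tiling that, if $z$ is odd, is recurrent.*

*Proof.* The first conjunct of (1) holds for every $\sigma$. Indeed, agent 2 can write only blank triples in branch 3 and never close. Since $e_1>0$, both values are then positive.

Given $\sigma$, let $x_p$ be the padded word produced in branch 1 when agent 2 spells $\langle p\rangle$. Define $y_p$ in the same way for branch 2. Agent 2 chooses his behavior in the three branches independently. By Claim 2, $\sigma$ therefore fails the second conjunct exactly when
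$$(x_p,y_{p'},\zeta)\ \text{is a fault of length at most $N$, followed by blanks, for some }p,p'.\tag{4}$$

Suppose $\sigma$ is self-preserving, and take $p,p'\in D$. Each of the three words in (4) has finitely many nonblank letters. If $N$ is finite, these all occur within $N$ rounds, and each name is followed by at least one more round. Cut the words at length $N$, or at a sufficiently large length if $N=\infty$. They then have the track forms required of a fault. Since (4) fails, none of F1–F5 holds.

By F1, every $x_p$ and $y_p$ with $p\in D$ contains a tile. By F2, $x_p=y_p$. Let $f(p)$ be the tile in this word and $d(p)$ its position. By F3 and F4, $f$ is a $z$-seeded tiling of $D$. If $z$ is odd, F5 gives
$$f(0,j)\notin L_*\ \Longrightarrow\ d(0,j)>d(0,j+1).$$
Positive integers cannot decrease forever, so $f$ is recurrent.

Conversely, let $f$ be a tiling of the stated kind. In both branches, let agent 1 answer the name of $p\in D$ with the tile $f(p)$ in round $d(p)=|\langle p\rangle|+1$, with one exception. If $z$ is odd and $p=(0,j)$, let $j^*\ge j$ be least with $f(0,j^*)\in L_*$, and use
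$$d(0,j)=|\langle(0,j^*)\rangle|+(j^*-j)+1.$$
This round comes after the name of $p$ ends. On all other histories, agent 1 plays arbitrarily.

Suppose (4) holds. Its cells lie in $D$, because the first two tracks of a fault are longer than their names. Both answers arrive within the horizon, which excludes F1. The branches agree and $f$ is a $z$-seeded tiling, which excludes F2–F4. Condition F5 requires $z$ to be odd and $f(0,j)\notin L_*$. In that case $(j+1)^*=j^*$, so $d(0,j)=d(0,j+1)+1$, which excludes F5. This contradiction shows that $\sigma$ is self-preserving. □

**Lemma 3.** *The lower bounds of Theorem 1 hold, with the restrictions stated there.*

*Proof.* First let $\gamma<1$ and $k=m=1$. For (a) and (b), obtain $(z,h)$ from property 1 of Claim 1, and output $\mathcal G_z$ with $T=r(h+1)+1$. This takes polynomial time in the respective encoding of $T$. For (c), use property 2 and $T=\infty$. Claim 3 proves that these reductions are correct.

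For $\gamma=1$, take the game built for discount $1/2$. After each step, end the play with probability $1/2$. This reproduces all values without discounting.

For larger teams, add agents who observe the state, have one action, and receive the reward of their original teammate. Neither $u$ nor $v$ changes.

To meet the convention $T=|\mathcal G|$ in (a), add a counter that ends the play after the required number of steps. The new game has polynomial size, and its size exceeds that number of steps. □

Lemmas 1–3 prove Theorem 1. The construction has two further consequences.

**Corollary 1.** *For every rational $\gamma\in(0,1)$, some infinite-horizon game $\mathcal G_z$ has a self-preserving policy but has no computable, or even hyperarithmetical, one.*

*Proof.* By a theorem of Kleene (see Sacks 1990), existentially quantifying an arithmetical predicate over hyperarithmetical functions gives a $\Pi^1_1$ predicate. If the corollary failed, Lemma 2 would put the $\Sigma^1_1$-hard set of positive instances in $\Pi^1_1$. This is impossible. □

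The $\Sigma^1_1$ bound uses the strict inequalities in (1). Undecidability persists for the non-strict disjunctions usual in multi-objective games.

**Corollary 2.** *Fix a rational $\gamma\in(0,1)$. For infinite-horizon two-agent perfect-information games with deterministic policies, deciding whether*
$$\exists\sigma\,\forall\tau:\ EV_1\ge0\ \vee\ EV_2\le0$$
*is $\Pi^0_1$-complete.*

*Proof.* By the tail bounds in Lemma 2, any violation is witnessed by finite parts of $\sigma$ and $\tau$. By compactness, if every $\sigma$ has a violation, one finite depth witnesses this for all $\sigma$. The negative instances are therefore recursively enumerable.

For hardness, take $z$ even, and modify $\mathcal G_z$ so that closing also costs agent 1 the amount $3/2$. A violation now occurs exactly when agent 2 closes in some round $\ell$ and $|W|<\beta^\ell/2$. By (3), this means that $c_t=e_t$ for all $t\le\ell$. In other words, his fault is a prefix of the true triple of words.

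A policy without violations does not satisfy (4), so the proof of Claim 3 extracts a $z$-seeded tiling of $\mathbb N^2$ from it. Conversely, let agent 1 answer immediately from such a tiling. Any prefix with the track forms of a fault then contains both answers and the whole name of $(z,0)$, so it meets none of F1–F5. Now apply property 3 of Claim 1. □

## Conclusions and Future Work

With deterministic policies and a second team that shares its observations, self-preserving competition is NEXP-complete for unary horizons and 2NEXP-complete for binary horizons. With a discounted infinite horizon it is $\Sigma^1_1$-complete, with or without sharing. The hardness is already present in one perfect-information game where the two agents' rewards differ only by a bonus paid at most once. The opponent's need to stay positive ties together branches of play that all-out competition would treat separately.

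Our reductions compare expected values exactly, and they use the opponent's inability to randomize. They give no lower bound for randomized policies or for constant additive error. They also need a chance move. We leave open whether the discounted infinite-horizon question is decidable for perfect-information games with no chance moves.

## References

Allen, M. 2015. Complexity of self-preserving, team-based competition in partially observable stochastic games. In *Sequential Decision Making for Intelligent Agents: Papers from the AAAI 2015 Fall Symposium*.

Bernstein, D. S.; Givan, R.; Immerman, N.; and Zilberstein, S. 2002. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research* 27(4):819–840.

Boker, U.; Henzinger, T. A.; and Otop, J. 2015. The target discounted-sum problem. In *Proceedings of LICS*.

Brázdil, T.; Brožek, V.; Forejt, V.; and Kučera, A. 2006. Stochastic games with branching-time winning objectives. In *Proceedings of LICS*.

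Chen, T.; Forejt, V.; Kwiatkowska, M.; Simaitis, A.; and Wiltsche, C. 2013. On stochastic games with multiple objectives. In *Proceedings of MFCS*.

Goldsmith, J., and Mundhenk, M. 2008. Competition adds complexity. In *Advances in Neural Information Processing Systems 20*, 561–568.

Gottesman, D., and Irani, S. 2009. The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems. In *Proceedings of FOCS*.

Graf, M.; Lin, A.; and Majumdar, R. 2026. Solving qualitative multi-objective stochastic games. arXiv:2602.12927.

Harel, D. 1985. Recurring dominoes: Making the highly undecidable highly understandable. *Annals of Discrete Mathematics* 24:51–72.

Li, J.; Zanuttini, B.; and Ventos, V. 2025. The complexity of pure maxmin strategies in two-player extensive-form games. *Journal of Artificial Intelligence Research* 82:241–284.

Papadimitriou, C. H., and Tsitsiklis, J. 1987. The complexity of Markov decision processes. *Mathematics of Operations Research* 12(3):441–450.

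Sacks, G. E. 1990. *Higher Recursion Theory*. Berlin: Springer.

Savelsbergh, M. W., and van Emde Boas, P. 1984. Bounded tiling, an alternative to satisfiability? In *Proceedings of the Frege Conference*, 354–363.

Shapley, L. S. 1953. Stochastic games. *Proceedings of the National Academy of Sciences* 39(10):1095–1100.

Winkler, T., and Weininger, M. 2021. Stochastic games with disjunctions of multiple objectives. Technical report, arXiv:2108.04604.
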